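\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\rM}{{\rm M}}
\newcommand{\rN}{{\rm N}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}

\title{\bf Penalized empirical likelihood inference for abundance when capture probabilities tend to zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized empirical likelihood (PEL) method was designed for capture--recapture studies that catch a small part of the population, yet its asymptotic theory keeps the capture probability fixed. We let the intercept of the Huggins--Alho model vary with the abundance $N_0$, so that the capture probability has order $\rho$ and may tend to zero. We assume nondegenerate individual heterogeneity and moment conditions that hold for bounded and normal covariates. Let $r=3$ for models with a behavioral effect and $r=2$ for those without. First, if $N_0\rho^r\to\infty$ and the tuning parameter is $o_p(N_0^{-3/2}\rho^{r/2})$, we prove that the global maximum PEL estimator is asymptotically normal and that the PEL ratios have chi-squared limits. If also $\rho\to0$, the estimator is locally asymptotically minimax. Second, we show that neither rate condition can be relaxed in general. In particular, no estimator is consistent throughout the model when $N_0\rho^r$ is bounded. Third, with a behavioral effect and the usual tuning parameter, the PEL interval keeps at least its nominal asymptotic coverage below this threshold, provided that $N_0\rho^2/\log N_0\to\infty$.
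\end{abstract}

\noindent{\it Keywords:} Behavioral effect; Capture--recapture; Sparse data; Wilks' theorem.

\section{Introduction}

A capture--recapture study estimates the size of a closed population from the histories of the individuals caught on several occasions. Catchability may depend on individual characteristics, on the occasion, and on earlier captures (Otis et al., 1978). The logistic model of Huggins (1989) and Alho (1990) accommodates all three effects. For large or elusive populations, only a small fraction of the individuals is ever seen, and far fewer are seen twice.

The classical analysis maximizes a conditional likelihood (CL) and then forms a Horvitz--Thompson estimator. Liu, Li and Qin (2017) instead used the full likelihood, treating the covariate distribution by empirical likelihood (EL; Owen, 1990). Their normal and chi-squared limits have been carried over to continuous time (Liu et al., 2018), missing covariates (Liu et al., 2021), and one-inflated counts (Liu, Li, Liu and Zhang, 2022). To stabilize the EL method at low capture probabilities, Liu, Li and Liu (2022), hereafter LLL, introduced the penalized EL (PEL). Their Theorem~1 states that the maximum PEL estimator is asymptotically normal and that the PEL ratios are asymptotically chi-squared. It requires a tuning parameter $C=O_p(N_0^{-2})$ and, like the other results just cited, a capture probability that stays fixed as the abundance $N_0$ grows. It therefore does not say how low the capture probability may be.

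Parametric models suggest two scales. The precision of a recapture census is governed by the number of recaptures (Darroch, 1958), which is quadratic in the capture probability. A cubic scale appears in the variance of removal estimators (Zippin, 1956). Recently, Berchenko (2026) showed that a finite population in the Jelinski--Moranda model becomes detectable at sample size $N_0^{2/3}$. He obtained a censored Gaussian limit there and deduced that the likelihood interval is conservative. The preprint arXiv:2612.21556 finds the cubic scale in time-to-detection surveys. To our knowledge, there is no corresponding theory for the EL or PEL method, where the covariate distribution is unknown and the regression coefficients are estimated at up to three different rates.

This paper supplies that theory for the four models studied by LLL, under Conditions~\ref{c1} and~\ref{c2} below. Let $\rho$ be the order of the capture probability, and let $r=3$ or $2$ according to whether or not the model has a behavioral effect.

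First, we extend Theorem~1 of LLL from a fixed $\rho$ to every bounded sequence with $N_0\rho^r\to\infty$, however slow the divergence. We also weaken the requirement on the tuning parameter to $C=o_p(N_0^{-3/2}\rho^{r/2})$, which gains almost a factor $N_0^{1/2}$ for fixed $\rho$. When $\rho\to0$, we give the asymptotic variance explicitly and show that it is optimal.

Second, we show that both rates are sharp. A tuning parameter of the critical order produces a noncentral limit whenever the penalty is centered at a fraction less than one of $N_0$. If $N_0\rho^r$ is bounded, no method can reliably distinguish the population from one twice as large.

Third, we describe the PEL interval at and below the threshold. Without a behavioral effect, the limiting coverage of a 95\% interval can be less than 86\%. With a behavioral effect, the limiting coverage is at least nominal if $N_0\rho^2/\log N_0\to\infty$ and $C=o_p(N_0^{-2})$. The limit law in this case has the same form as that of Berchenko (2026).

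Section~\ref{s2} gives the model and the main theorem, and Section~\ref{s3} examines its sharpness. Section~\ref{s4} contains a discussion. All proofs are in the supplementary material that follows it.

\section{PEL inference with low capture probabilities}\label{s2}

\subsection{Model and penalized empirical likelihood}

The individuals are independent, with covariate $X\sim F$, and there are $K\ge2$ occasions. Given $X=x$ and the past, the odds of capture on occasion $k$ are
\begin{equation}\label{model}
\theta a_k e^{h^\top x}\ \text{ if not yet captured},\qquad
\omega a_k e^{h^\top x}\ \text{ otherwise},
\end{equation}
where $\theta,\omega,a_k>0$ and $\sum_ka_k=1$. This is model $\rM_{htb}$. Model $\rM_{hb}$ imposes $a_k=1/K$, model $\rM_{ht}$ imposes $\omega=\theta$, and model $\rM_h$ imposes both. The usual logistic coefficient $\beta\in\mathbb R^s$ consists of $h$, the free intercepts $\log(\theta a_k)$, and, if it is free, the behavioral effect $b=\log(\omega/\theta)$.

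Let $\pi(x;\beta)=1-\prod_k(1+\theta a_ke^{h^\top x})^{-1}$ be the probability of at least one capture, and let $\alpha=1-\e\pi(X;\beta)$. We observe the covariates $x_i$ and histories $d_i\in\{0,1\}^K\setminus\{0\}$ of the $n$ captured individuals. Write $p_\beta(d\mid x)$ for the law of the history given $x$ and capture. The log CL is $\ell_c(\beta)=\sum_{i=1}^n\log p_\beta(d_i\mid x_i)$. For real $N\ge n$, the profile log EL is
\[
\ell_e(N,\beta,\alpha)=\log\binom Nn+(N-n)\log\alpha+\ell_c(\beta)+\max\sum_{i=1}^n\log\{np_i\pi(x_i;\beta)\},
\]
where the maximum is over probability vectors $(p_i)$ with $\sum_ip_i\pi(x_i;\beta)=1-\alpha$.

Let $m_j$ be the number of individuals caught exactly $j$ times, and let $\widetilde N_c=n+m_1^2/(2m_2)$ be the estimator of Chao (1987). The log PEL of LLL is
\[
\ell_p(N,\beta,\alpha)=\ell_e(N,\beta,\alpha)+Cf(N),\qquad f(N)=-\{(N-\widetilde N_c)_+\}^2,
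\]
with $f\equiv0$ if $m_2=0$. The tuning parameter $C\ge0$ may depend on the data, and $C=0$ gives the EL method. We denote any global maximizer by $(\widehat N_p,\widehat\beta_p,\widehat\alpha_p)$ and put
\[
R_p(N,\beta,\alpha)=2\{\sup\ell_p-\ell_p(N,\beta,\alpha)\},\qquad R_p'(N)=\inf_{\beta,\alpha}R_p(N,\beta,\alpha).
\]

\subsection{Asymptotic properties}

True values carry the subscript $0$. We fix $K,F,a_0,h_0,b_0$, with $b_0=0$ in $\rM_h$ and $\rM_{ht}$, and let $\theta_0=\rho$ be \emph{any bounded positive sequence} indexed by $N_0$. Thus only the intercepts move. Put $Y=\exp(h_0^\top X)$.

\begin{condition}\label{c1}
The covariance matrix of $X$ is finite and nonsingular, $h_0\ne0$, and $\e(1/Y)<\infty$.
\end{condition}

\begin{condition}\label{c2}
If $\liminf\rho=0$, then $\e\exp(t\|X\|)<\infty$ for all $t>0$.
\end{condition}

The last part of Condition~\ref{c1} is equivalent to the finiteness of $\varphi=\e\{1/\pi(X;\beta_0)\}$, which enters the asymptotic variance in LLL. The nondegeneracy requirements take the place of their positive definiteness assumption. We also assume a second moment of $X$, which their theorem does not state. Condition~\ref{c2} is void for fixed $\rho$. The covariate distributions in their simulations satisfy both conditions.

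Under these conditions, $1-\alpha_0\asymp\rho$. Define
\[
\kappa=(N_0\rho^r)^{1/2},\qquad r=2\ \text{ for }\rM_h,\rM_{ht},\qquad r=3\ \text{ for }\rM_{hb},\rM_{htb}.
\]
Let $\widehat N(\beta)=\sum_{i=1}^n1/\pi(x_i;\beta)$, $U=\nabla\ell_c(\beta_0)$, $V=\var(U)$, $\gamma=\e\nabla_\beta\log\pi(X;\beta_0)$, and
\[
\sigma_N^2=(\varphi-1)/N_0+\gamma^\top V^{-1}\gamma .
\]

\begin{theorem}\label{t1}
Assume Conditions~\ref{c1} and~\ref{c2}. Suppose that $N_0\rho^r\to\infty$ and $C=o_p(N_0^{-3/2}\rho^{r/2})$. Then $\sigma_N\asymp1/\kappa$, a global maximizer of $\ell_p$ exists with probability tending to one, and the following hold.

(a) $\sigma_N^{-1}\log(\widehat N_p/N_0)\dto\rN(0,1)$ and $V^{1/2}(\widehat\beta_p-\beta_0)\dto\rN(0,I_s)$. More precisely,
\begin{gather*}
\log(\widehat N_p/N_0)=\widehat N(\beta_0)/N_0-1-\gamma^\top V^{-1}U+o_p(\sigma_N),\\
V^{1/2}(\widehat\beta_p-\beta_0)=V^{-1/2}U+o_p(1),\qquad
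\widehat N_p(1-\widehat\alpha_p)=n+o_p(n^{1/2}).
\end{gather*}

(b) $R_p(N_0,\beta_0,\alpha_0)\dto\chi^2_{s+2}$ and $R_p'(N_0)\dto\chi^2_1$.
\end{theorem}

The condition on $C$ reads $CN_0^2=o_p(\kappa)$, so every $C=O_p(N_0^{-2})$ is allowed. For fixed $\rho$, the three expansions and the central limit theorem give the joint root-$N_0$ normality of $(\log\widehat N_p,\widehat\beta_p,\widehat\alpha_p)$ stated by LLL. Theorem~\ref{t1} further permits capture probabilities of any order larger than $N_0^{-1/2}$ without a behavioral effect, and larger than $N_0^{-1/3}$ with one.

To describe the variance as $\rho\to0$, let $\mu_j=\e Y^j$, $\widetilde X=(1,X^\top)^\top$, $A_k=\sum_{j\le k}a_{0j}$, and
\[
q=\sum_{j<k}a_{0j}a_{0k},\qquad c_k=\sum_ja_{0j}A_j-A_k,\qquad \nu=\sum_ka_{0k}c_k^2 .
\]
Without time effects, $\nu=(1-K^{-2})/12$, a constant that also occurs in arXiv:2612.21556. Put
\begin{equation}\label{sig}
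\sigma_*^2=\begin{cases}
q^{-1}(\e\widetilde X)^\top\{\e(Y^2\widetilde X\widetilde X^\top)\}^{-1}\e\widetilde X&\text{for }\rM_h,\rM_{ht},\\
(\nu\mu_3)^{-1}&\text{for }\rM_{hb},\\
\{\nu(\mu_3-\mu_2^2/\mu_1)\}^{-1}&\text{for }\rM_{htb}.
\end{cases}
\end{equation}
Throughout, $G$ denotes a standard normal variable.

\begin{proposition}\label{p1}
Under the conditions of Theorem~\ref{t1}, let $\rho\to0$. Then $\kappa\sigma_N\to\sigma_*$. Moreover, the model contains laws $P_v$, $v\in\mathbb R^s$, contiguous to the true law and with abundances $N_v$, such that every estimator $\check N$ satisfies
\[
\sup_{I\ {\rm finite}}\ \liminf_{N_0\to\infty}\ \max_{v\in I}\ \e_v\,\mathcal L\{\kappa|\log(\check N/N_v)|\}\ \ge\ \e\,\mathcal L(\sigma_*|G|)
\]
for every bounded, continuous, nondecreasing loss $\mathcal L\ge0$. Equality holds for $\widehat N_p$.
\end{proposition}

\begin{remark}\label{r1}
LLL recommend $C=2m_2^2/(nm_1^4)$. If $N_0\rho^2\to\infty$, then $n$ and $m_1$ have exact order $N_0\rho$ in probability, and $m_2$ has exact order $N_0\rho^2$. Hence $CN_0^2=O_p\{(N_0\rho)^{-1}\}=o_p(1)$, and this choice is covered by Theorem~\ref{t1} and by Theorem~\ref{t2}(c) below.
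\end{remark}

\section{Sharpness of the conditions}\label{s3}

\subsection{Tuning parameter}

\begin{proposition}\label{p2}
Assume Conditions~\ref{c1} and~\ref{c2} and $N_0\rho^r\to\infty$. Suppose that $CN_0^2\sigma_N\to C_*<\infty$ and $\widetilde N_c/N_0\to\vartheta$ in probability, for constants $C_*$ and $\vartheta$. With $\Delta=2C_*(1-\vartheta)_+$,
\[
\sigma_N^{-1}\log(\widehat N_p/N_0)\dto\rN(-\Delta,1),\qquad R_p'(N_0)\dto(G+\Delta)^2 .
\]
\end{proposition}

As $\rho\to0$, the probabilities of exactly one and exactly two captures are asymptotic to $\rho\mu_1$ and $\rho^2qe^{b_0}\mu_2$, so $\vartheta=\mu_1^2/(2qe^{b_0}\mu_2)$. This is less than one under strong heterogeneity. By continuity, $\vartheta<1$ then also holds for every small fixed $\rho$. Thus $o_p$ cannot be replaced by $O_p$ in the condition on $C$, in either regime.

\subsection{Capture probability}

\begin{theorem}\label{t2}
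Assume Conditions~\ref{c1} and~\ref{c2}, and suppose that $N_0\rho^r\to\lambda\in[0,\infty)$.

(a) Let $P_0$ be the true law. There is a law $P_1$ in the same model, with the same $F,a_0,h_0$, with $\theta=\rho/2$, and with abundance $N_1\sim2N_0$, such that every estimator $\check N$ satisfies
\[
\liminf_{N_0\to\infty}\ \max_{j=0,1}P_j\{|\log(\check N/N_j)|>1/3\}>0 .
\]

(b) Let $r=2$ and $N_0\rho\to\infty$, and let $C$ be arbitrary. On an event whose probability tends to $\exp(-\lambda q\mu_2)$, the PEL has no maximizer and $R_p'(N_0)=2\lambda q\mu_1^2+o_p(1)$.

(c) Let $r=3$, $N_0\rho^2/\log N_0\to\infty$, and $C=o_p(N_0^{-2})$. Then
\[
R_p'(N_0)\dto G^2-\{\min(G+\lambda^{1/2}/\sigma_*,0)\}^2 .
\]
If $\lambda>0$, any $\check N$ with $R_p'(\check N)=o_p(1)$ satisfies $N_0/\check N\dto(1+\sigma_*G/\lambda^{1/2})_+$.
\end{theorem}

Part (b) produces an atom. The limit in (c) is a boundary law of the type studied by Chernoff (1954); it is at most $G^2$ and has mean less than one. Applying Theorems~\ref{t1} and~\ref{t2} along subsequences gives the following result for the interval $\mathcal I_p=\{N:R_p'(N)\le\chi^2_1(1-\varepsilon)\}$, where $\chi^2_1(1-\varepsilon)$ is the $(1-\varepsilon)$th quantile of $\chi^2_1$.

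\begin{corollary}\label{cor}
Assume Conditions~\ref{c1} and~\ref{c2} and $C=o_p(N_0^{-2})$. Suppose that $N_0\rho\to\infty$ if $r=2$, and that $N_0\rho^2/\log N_0\to\infty$ if $r=3$. Then $R_p'(N_0)\dto\chi_1^2$ if and only if $N_0\rho^r\to\infty$. For $r=3$, $\liminf\pr(N_0\in\mathcal I_p)\ge1-\varepsilon$ whether or not $N_0\rho^3\to\infty$.
\end{corollary}

The coverage statement fails for $r=2$. Take $\varepsilon=0.05$, let $2\lambda q\mu_1^2$ slightly exceed $\chi^2_1(0.95)\approx3.84$, and let $h_0$ be small, so that $\mu_2/\mu_1^2$ is close to one. By Theorem~\ref{t2}(b), the limiting coverage is at most $1-\exp(-\lambda q\mu_2)$, which can be made less than $0.86$.

\section{Conclusion and discussion}\label{s4}

The effective sample size for PEL inference on abundance is $N_0\rho^r$. With a behavioral effect, recaptures estimate $\omega$ rather than $\theta$, and $\theta$ must be learned from the slight decline in first captures over time. In $\rM_{htb}$, the time effects absorb the average decline, and only its dependence on the covariate remains. This is the source of the factor $\mu_3-\mu_2^2/\mu_1$ in \eqref{sig}. It agrees with the flat EL ratio that LLL found when fitting $\rM_{htb}$ to their black bear data.

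Our results are asymptotic, and we report no simulations. We have kept $K$, $F$, and all coefficients other than the intercepts fixed. We have not tried to minimize the moments in Condition~\ref{c2}, and we do not know whether the logarithm in Theorem~\ref{t2}(c) can be removed.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preparation}

Conditions~\ref{c1} and~\ref{c2} are in force, and $c$ is a positive constant that may change from line to line. It suffices to argue along subsequences on which $\rho\to\rho_*$ and $\kappa$ converges in $[0,\infty]$. We call the case $\rho_*>0$ \emph{dense} and the case $\rho_*=0$ \emph{sparse}. Lemmas~\ref{l2}--\ref{l5} assume that
\begin{equation}\label{A}
N_0\rho^2\to\infty,\qquad\text{and, if $r=3$,}\quad N_0\rho^2/\log N_0\to\infty .
\end{equation}
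This holds whenever $\kappa\to\infty$.

Write $w_i(\beta)=1/\pi(x_i;\beta)$ and $w_i=w_i(\beta_0)$. With $z=\theta e^{h^\top x}$ and $Q(z)=\prod_k(1+a_kz)$, we have $\pi=1-1/Q(z)$ and $1+z\le Q(z)\le e^z$. Hence
\begin{equation}\label{Psi}
1/\pi=1/z+\Psi(a,z),\qquad 0\le\Psi\le1 .
\end{equation}
For $a$ near $a_0$, $\Psi$ is rational in $z$ with no pole in $[0,\infty]$, and it is Lipschitz in $(a,z)$.

The log probability of each history is a sum of $K$ logistic terms, and $\pi$ is a sum of such probabilities. Differentiating the logarithm of this sum shows that, for all $\beta$,
\begin{equation}\label{env}
\|\nabla_\beta^j\log\pi(x;\beta)\|+\|\nabla_\beta^j\log p_\beta(d\mid x)\|\le c(1+\|x\|)^j,\qquad j=1,2 .
\end{equation}
Let $e_k$ be the $k$th unit vector, $T$ the time of first capture, and $P_\beta(k\mid x)$ its law given $x$ and capture. Model \eqref{model} gives
\begin{equation}\label{id}
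\frac{p_\beta(e_1+e_2\mid x)}{p_\beta(e_1\mid x)}=\omega a_2e^{h^\top x},\qquad
\frac{P_\beta(k\mid x)}{P_\beta(k+1\mid x)}=\frac{a_k}{a_{k+1}}+\theta a_ke^{h^\top x}.
\end{equation}

The first lemma separates the CL from the full likelihood, in the manner of Sanathanan (1972). A related reduction to one equation, for known $N$, appears in Liu and Fan (2021). Define
\begin{align*}
B(N)&=\log\binom Nn+n\log\frac nN+(N-n)\log\Big(1-\frac nN\Big),\\
\mK(N,\alpha)&=n\log\frac{n}{N(1-\alpha)}+(N-n)\log\frac{N-n}{N\alpha}\ \ge0,\\
\mE(\beta,\alpha)&=\sup_\xi\sum_i\log[1+\xi\{(1-\alpha)w_i(\beta)-1\}]\ \ge0,
\end{align*}
and $\mD(N,\beta)=\inf_\alpha(\mK+\mE)$. Suprema are over multipliers for which all logarithms are defined.

\begin{lemma}\label{l1}
We have $\ell_e=\ell_c+B-\mK-\mE$ and
\begin{align}
\mD(N,\beta)&=\sup_{\xi<1}\Big[\sum_i\log\{1+\xi(w_i(\beta)-1)\}+(N-n)\log(1-\xi)\Big]\label{dual1}\\
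&=\sup_t\Big[\sum_i\log\{1+tw_i(\beta)\}-N\log(1+t)\Big].\label{dual2}
\end{align}
Further, $\mD(\widehat N(\beta),\beta)=0$ and
\begin{equation}\label{gap}
|N-\widehat N(\beta)|\le\{2\mD(N,\beta)+1\}\Big\{\sum_iw_i^2(\beta)\Big\}^{1/2}.
\end{equation}
Finally, $0\le-B'(N)\le(N-n)^{-1}-N^{-1}$ and
\begin{equation}\label{B}
0\le B(N)-B(\infty)\le\min\{1+\tfrac12\log n,\ n/(N-n)\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\pi_i=\pi(x_i;\beta)$ and $\tilde p_i=p_i\pi_i/(1-\alpha)$. The constraints become $\sum\tilde p_i=1$ and $\sum\tilde p_i(1-\alpha)w_i(\beta)=1$. Lagrange duality for the EL of a mean gives the first identity.

Consequently, $\mD$ is the minimum of $-\sum\log(Np_i\pi_i)-(N-n)\log\{N\alpha/(N-n)\}$ over masses $p_i\pi_i$ at $w_i(\beta)>1$ and $\alpha$ at $0$ that have total one and mean one. For $N>n$, the same duality gives \eqref{dual1}. For $N=n$, both sides equal $\sum\log w_i(\beta)$. The substitution $\xi=t/(1+t)$ gives \eqref{dual2}.

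The concave function in \eqref{dual1} has derivative $\widehat N(\beta)-N$ at zero, so $\mD(\widehat N(\beta),\beta)=0$. For \eqref{gap}, take $t=\pm\frac12\{\sum w_i^2(\beta)\}^{-1/2}$ and use $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$.

The bounds on $B'$ follow from $B'(N)=\sum_{j=0}^{n-1}(N-j)^{-1}-\int_{N-n}^Ny^{-1}dy$. Integrating them and using $B(n)-B(\infty)=\log(n!e^n/n^n)\le1+\frac12\log n$ gives \eqref{B}.
\end{proof}

We will use the usual EL expansion (Owen, 1990), which follows from Taylor's formula and concavity. If $\sum y_i=O_p(1)$, $\max|y_i|=o_p(1)$, and $\sum y_i^2\to1$ in probability, then
\begin{equation}\label{owen}
2\sup_\xi\sum\log(1+\xi y_i)=\Big(\sum y_i\Big)^2+o_p(1).
\end{equation}
It remains valid if one term has a noninteger multiplicity, and it is uniform when its hypotheses are.

\section{The conditional likelihood}

The next lemma uses the standard bracketing argument for likelihood ratios; see Wong and Shen (1995). Let $H_i^2(\beta)=\sum_d\{p_\beta^{1/2}(d\mid x_i)-p_{\beta_0}^{1/2}(d\mid x_i)\}^2$.

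\begin{lemma}\label{l2}
Uniformly in $\beta\in\mathbb R^s$, $\ \ell_c(\beta)-\ell_c(\beta_0)\le-\frac12\sum_iH_i^2(\beta)+O_p(\log n)$.
\end{lemma}

\begin{proof}
Condition on $n$ and the $x_i$, and round each $p_\beta(d\mid x_i)$ up to a multiple $\bar p_i(d)$ of $1/n$. Every family of sets definable in the real exponential field is a Vapnik--Chervonenkis class (Wilkie, 1996; Laskowski, 1992). This applies to the sets $\{(x,y):y<p_\beta(d\mid x)\}$ indexed by $\beta$. By Sauer's lemma at the points $(x_i,j/n)$, at most $(n+1)^c$ rounded arrays occur.

For one such array, define $\bar H_i^2$ with $\bar p_i$ in place of $p_\beta$. Since $\sum_d\bar p_i(d)\le1+2^K/n$,
\[
\e\prod_i\Big\{\frac{\bar p_i(d_i)}{p_{\beta_0}(d_i\mid x_i)}\Big\}^{1/2}\le\prod_i\Big(1+\frac{2^{K-1}}n-\frac{\bar H_i^2}2\Big)\le\exp\Big(2^{K-1}-\frac12\sum_i\bar H_i^2\Big).
\]
Markov's inequality and a union bound give $\ell_c(\beta)-\ell_c(\beta_0)\le-\sum\bar H_i^2+O_p(\log n)$ uniformly. Finally, $H_i^2\le2\bar H_i^2+2^{K+1}/n$.
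\end{proof}

We now choose local coordinates. Let $\zeta=(\log(\omega/\omega_0),(h-h_0)^\top)^\top$. Let $\delta$ consist of $\theta-\rho$ if $r=3$, followed by $a_k-a_{0k}$, $k<K$, if the model has time effects. It is empty for $\rM_h$. Put
\[
v=\big((N_0\rho)^{1/2}\delta^\top,\ (N_0\rho^2)^{1/2}\zeta^\top\big)^\top,\qquad Z=\nabla_v\ell_c|_{v=0}.
\]
For $r=3$, the first coordinate is $v_1=\kappa(\theta/\rho-1)>-\kappa$.

\begin{lemma}\label{l3}
There is a positive definite matrix $J$ with the following properties.

(a) $J_N=\var(Z)\to J$, and the $N_0$ independent centered summands of $Z$ satisfy Lindeberg's condition.

(b) For any $\eta_N\to0$, uniformly over $\|\delta\|+\|\zeta\|\le\eta_N$,
\[
\ell_c(\beta)-\ell_c(\beta_0)=v^\top Z-\tfrac12v^\top Jv+o_p(\|v\|^2).
\]

(c) If $M_N=o_p(N_0\rho^2)$, then $\|\delta\|+\|\zeta\|=o_p(1)$ uniformly on $\{\beta:\ell_c(\beta)\ge\ell_c(\beta_0)-M_N\}$.
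\end{lemma}

\begin{proof}
\emph{Parts (a) and (b), dense case.} Here $\beta_0$ converges, and $(\delta,\zeta)$ is a smooth nonsingular reparametrization near its limit. By \eqref{env}, the squared scores and the continuous Hessians have the integrable envelope $c(1+\|X\|)^2$. Dominated convergence, the uniform law of large numbers, and Taylor's formula give (a) and (b), with $J$ the limiting information.

In a null direction of $J$, the derivative of every $p_\beta(d\mid x)$ vanishes for $F$-almost all $x$. So do the derivatives of the right sides of \eqref{id}. Since $\var(X)$ is nonsingular, $h$ and $\omega a_2$ have zero derivative. Since $Y$ is not constant, so do $a_k/a_{k+1}$ and $\theta a_k$. The direction is therefore zero.

\emph{Parts (a) and (b), sparse case.} We have $|\pr(T=k\mid X)-\rho a_{0k}Y|\le\rho^2Y^2$. Consider functions $\psi(x,k)$ indexed by a bounded Euclidean set, whose values and Lipschitz constants in the index are at most $ce^{c\|x\|}$. Uniformly over such a family,
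\begin{equation}\label{lln}
\sum_{i=1}^n\psi(x_i,T_i)=N_0\rho\sum_ka_{0k}\e\{Y\psi(X,k)\}+O_p\{(N_0\rho)^{1/2}+N_0\rho^2\}.
\end{equation}
Indeed, the expected supremum of the centered sum is at most $cN_0^{1/2}$ times the $L_2$ norm of the envelope (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The envelope vanishes for uncaptured individuals, so this norm is $O(\rho^{1/2})$.

Split $\ell_c=\ell_1+\ell_2$ into the contributions of first captures and of later occasions:
\[
\ell_1=\sum_iL_{T_i}(a,z_i),\qquad \ell_2=\sum_i\sum_{k>T_i}\{d_{ik}\log o_{ik}-\log(1+o_{ik})\},
\]
where $z_i=\theta e^{h^\top x_i}$, $o_{ik}=\omega a_ke^{h^\top x_i}$, and
\begin{equation}\label{Lk}
L_k(a,z)=\log\frac{a_k\prod_{j\le k}(1+a_jz)^{-1}}{\sum_la_l\prod_{j\le l}(1+a_jz)^{-1}} .
\end{equation}
For $a$ near $a_0$ and all $z\ge0$, the logarithms of the numerator and denominator have bounded derivatives of orders one to three. Also $L_k(a,0)=\log a_k$, $\partial_zL_k(a_0,0)=c_k$, and $\sum_ka_{0k}c_k=0$.

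Let $J={\rm diag}(J_1,J_2)$, where
\begin{equation}\label{J}
\dot\delta^\top J_1\dot\delta=\sum_ka_{0k}\e\{Y(\dot\theta c_kY+\dot a_k/a_{0k})^2\},\qquad J_2=qe^{b_0}\e(Y^2\widetilde X\widetilde X^\top).
\end{equation}
Here $\sum_k\dot a_k=0$, and components absent from $\delta$ are set to zero. Both blocks are positive definite by Condition~\ref{c1}.

The scores of $\ell_1$ and $\ell_2$ are centered and uncorrelated. We have $\var(\nabla_\delta\ell_1)/(N_0\rho)\to J_1$ and $\var(\nabla_\zeta\ell_2)/(N_0\rho^2)\to J_2$. The other two scores are negligible, since $\var(\nabla_\delta\ell_2)=O(N_0\rho^2)$ and $\var(\nabla_\zeta\ell_1)=O(N_0\rho^3)$. The fourth moments of the summands of $Z$ add up to $O\{(N_0\rho^2)^{-1}\}$. This proves (a).

For (b), expand first in $\delta$ with $\zeta$ fixed. Then expand $\ell_c$ and $\nabla_\delta\ell_c$ in $\zeta$ at $\delta=0$. We thus need $\nabla^2_{\delta\delta}\ell_c$ on the whole neighborhood, but the other two blocks only at $\delta=0$, where $\theta=O(\rho)$.

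All second derivatives of $\ell_2$ are uniformly $O_p(N_0\rho^2)$, and \eqref{lln} gives $\nabla^2_{\zeta\zeta}\ell_2=-N_0\rho^2\{J_2+o_p(1)\}$. By \eqref{lln} and two differentiations of $\sum_ke^{L_k}=1$, we have $\nabla^2_{\delta\delta}\ell_1=-N_0\rho\{J_1+o_p(1)\}$. At $\delta=0$, every $\zeta$-derivative of $z_i$ carries a factor of order $\rho$. Hence, by \eqref{lln} and $\sum a_{0k}c_k=0$,
\begin{gather*}
\nabla^2_{\zeta\zeta}\ell_1=\sum_ic_{T_i}\nabla^2_{\zeta\zeta}z_i+O_p(N_0\rho^3)=o_p(N_0\rho^2),\qquad \nabla^2_{a\zeta}\ell_1=O_p(N_0\rho^2),\\
\partial_\theta\nabla_h\ell_1=\sum_ic_{T_i}e^{h^\top x_i}x_i+O_p(N_0\rho^2)=O_p\{(N_0\rho)^{1/2}+N_0\rho^2\}\quad(r=3).
\end{gather*}
For $r=3$, $\ell_1$ does not involve $\omega$. Since $\rho\to0$ and $N_0\rho^2\to\infty$, the mixed block is $o_p(N_0\rho^{3/2})$. This proves (b).

\emph{Part (c), $r=2$.} Choose $\eta_N\to0$ so slowly that $1+|M_N|=o_p(N_0\rho^2\eta_N^2)$. By (b), with probability tending to one, $\ell_c<\ell_c(\beta_0)-|M_N|$ wherever $\|\delta\|+\|\zeta\|=\eta_N$. The laws $p_\beta(\cdot\mid x)$ form an exponential family with natural parameter $\beta$. So $\ell_c$ is concave in $\beta$, its upper level sets are connected, and (c) follows.

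\emph{Part (c), $r=3$.} By Lemma~\ref{l2} and \eqref{A}, $\sum H_i^2(\beta)=o_p(N_0\rho^2)$ uniformly on the level set. Take $\dim(X)+1$ affinely independent support points of $F$. Surround them by balls so small that any selection of one point from each is uniformly affinely independent, and that the ranges of $h_0^\top x$ on two of the balls are separated.

With probability tending to one, each ball contains at least $cN_0\rho$ of the $x_i$. For every $\beta$ in the level set, each ball then contains an $x_i$ with $H_i^2(\beta)=o_p(\rho)$, uniformly in $\beta$. On the balls, all the true probabilities in \eqref{id} are at least $c\rho$. At the selected points, both ratios in \eqref{id} therefore equal their true values times $1+o_p(1)$.

The first ratio gives $h=h_0+o_p(1)$ and $\omega a_2/(\omega_0a_{02})=1+o_p(1)$. The second, at the two separated points, is a uniformly nonsingular linear system for $(a_k/a_{k+1},\theta a_k)$. Hence $a=a_0+o_p(1)$ and $\theta=\rho+o_p(1)$.
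\end{proof}

Let $\Gamma$ be the Jacobian of $\beta\mapsto v$ at $\beta_0$, so that $U=\Gamma^\top Z$ and $V=\Gamma^\top J_N\Gamma$. If $\kappa\to\infty$, then uniformly for bounded $v$,
\begin{equation}\label{lin}
\Gamma(\beta-\beta_0)=v+o(1).
\end{equation}
To see this, note that $\sum_ka_{0k}\log(a_k/a_{0k})=O(\|a-a_0\|^2)$. Thus the differentials of $\log\theta$, $\log\omega$, and $a_k$ at $\beta_0$, applied to $\beta-\beta_0$, differ from the exact increments by $O(\|a-a_0\|^2)=O\{(N_0\rho)^{-1}\}$. For $r=3$, use also $\kappa\log(\theta/\rho)=\kappa\log(1+v_1/\kappa)=v_1+o(1)$.

\section{The profile likelihood of the abundance}

We measure abundance on the reciprocal scale $u(N)=\kappa(N_0/N-1)>-\kappa$. Put $S=\kappa\{\widehat N(\beta_0)/N_0-1\}$. It is centered, and $\var(S)=\rho^r(\varphi-1)$ tends to a limit $\tau^2$. By \eqref{Psi}, $\tau>0$ in the dense case and $\tau=0$ in the sparse case.

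Let $g=\lim\kappa(\Gamma^\top)^{-1}\gamma=\lim\kappa\,\e\nabla_v\log\pi(X;\beta)|_{v=0}$. In the dense case, the limit exists by \eqref{env}. In the sparse case, write $\log\pi=\log\theta+h^\top x+\log(\pi/z)$. The ratio $\pi/z$ is the denominator in \eqref{Lk}, so the last term contributes $o(1)$. Hence
\begin{equation}\label{g}
g=(0^\top,\e\widetilde X^\top)^\top\quad(r=2),\qquad g=(1,0,\dots,0)^\top\quad(r=3).
\end{equation}
In both cases,
\begin{equation}\label{var}
\kappa^2\sigma_N^2\to\sigma^2:=\tau^2+g^\top J^{-1}g\in(0,\infty).
\end{equation}

\begin{lemma}\label{l4}
Let $u_*=g^\top J^{-1}Z-S$.

(a) $u_*\dto\rN(0,\sigma^2)$ and $Z^\top J^{-1}Z+2\mK(N_0,\alpha_0)+2\mE(\beta_0,\alpha_0)\dto\chi^2_{s+2}$.

(b) On any set where $v$ and $\mD(N,\beta)$ are uniformly $O_p(1)$, so is $u(N)$.

(c) Uniformly for bounded $u=u(N)$, we have $B(N)-B(N_0)=o_p(1)$ and
\[
\sup_\beta\{\ell_c(\beta)-\ell_c(\beta_0)-\mD(N,\beta)\}=\frac12Z^\top J^{-1}Z-\frac{(u-u_*)^2}{2\sigma^2}+o_p(1).
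\]
\end{lemma}

\begin{proof}
(a) Taylor's formula gives $2\mK(N_0,\alpha_0)=G_1^2+o_p(1)$, where $G_1$ is the standardized binomial count $n$. Given capture, $(1-\alpha_0)w_i-1$ has mean zero and variance $(1-\alpha_0)\varphi-1$. This variance has a positive limit because $Y$ is not constant; in the sparse case the limit is $\mu_1\mu_{-1}-1$. By \eqref{Psi}, $(1-\alpha_0)/\pi(X;\beta_0)\le\bar Y:=c(1+1/Y)$. Therefore
\[
\e[(1-\alpha_0)^2w_i^2I\{(1-\alpha_0)w_i>M\}\mid\text{capture}]\le\e\{\bar YI(\bar Y>M)\},
\]
so the squares are uniformly integrable. By \eqref{owen}, $2\mE(\beta_0,\alpha_0)=G_2^2+o_p(1)$, where $G_2$ is the standardized sum of the $(1-\alpha_0)w_i-1$.

Each of $Z,S,G_1,G_2$ is a sum over $N_0$ independent individuals and satisfies Lindeberg's condition. The score $Z$ is centered given the covariates and capture indicators, and $G_2$ is centered given the indicators. So $Z$ is uncorrelated with $S,G_1,G_2$, and $G_1$ is uncorrelated with $G_2$. The central limit theorem gives (a).

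(b) We first show that, uniformly for bounded $v$,
\begin{equation}\label{ht}
u(\widehat N(\beta))=g^\top v-S+o_p(1),\qquad \sum_iw_i^2(\beta)/\widehat N^2(\beta)=O_p\{(N_0\rho)^{-1}\}.
\end{equation}
In the dense case, $\|\beta-\beta_0\|=O(N_0^{-1/2})$ and $\max\|x_i\|=o_p(N_0^{1/2})$. By \eqref{env}, $\max_i|w_i(\beta)/w_i-1|=o_p(1)$ and
\[
\widehat N(\beta)=\widehat N(\beta_0)-N_0\gamma^\top(\beta-\beta_0)+o_p(N_0^{1/2}),
\]
since the second-order term is at most $cN_0^{-1}\sum w_i(1+\|x_i\|)^2=O_p(1)$. This gives \eqref{ht}.

In the sparse case, \eqref{Psi} gives $\theta\widehat N(\beta)=\sum e^{-h^\top x_i}+\theta\sum\Psi(a,z_i)$. Since $\Psi$ is bounded and Lipschitz, the second term differs from its value at $\beta_0$ by $O_p\{(N_0\rho)^{1/2}\}$. By \eqref{lln}, the gradient of the first term in $h$ is $-N_0\rho\{\e X+o_p(1)\}$. Also $\rho\widehat N(\beta_0)=N_0\rho+O_p\{(N_0\rho)^{1/2}\}$. Hence
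\begin{equation}\label{mult}
u(\widehat N(\beta))+\kappa=\frac{\kappa\theta}{\rho}\Big[1+(h-h_0)^\top\e X+o_p\{(N_0\rho^2)^{-1/2}\}\Big].
\end{equation}
For $r=2$, we have $\theta/\rho=e^{\zeta_1}$ and $\kappa^2=N_0\rho^2\to\infty$. For $r=3$, we have $\kappa\theta/\rho=\kappa+v_1$ and $1+\kappa=o\{(N_0\rho^2)^{1/2}\}$. In each case, the first part of \eqref{ht} follows from \eqref{g} and $S=o_p(1)$. The second part follows from $\theta^2\sum w_i^2(\beta)=O_p(N_0\rho)$ and $\theta\widehat N(\beta)=N_0\rho\{1+o_p(1)\}$.

If in addition $\mD(N,\beta)=O_p(1)$, then \eqref{gap} gives $N/\widehat N(\beta)=1+O_p\{(N_0\rho)^{-1/2}\}$. Thus
\begin{equation}\label{near}
u(N)=u(\widehat N(\beta))+O_p\{(1+\kappa)(N_0\rho)^{-1/2}\}.
\end{equation}
The error is $O_p(1)$ in the dense case and $o_p(1)$ in the sparse case. This proves (b).

(c) In the dense case, $N-N_0=O(N_0^{1/2})$, and the claim about $B$ follows from the bound on $B'$. In the sparse case, $N\ge cN_0\min(1,\kappa)$, so $N/n\to\infty$ in probability and \eqref{B} applies.

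By Lemma~\ref{l3}, the values of $\beta$ at which the expression in braces exceeds $-O_p(1)$ have $v=O_p(1)$ and $\mD=O_p(1)$. It therefore suffices to compute the supremum over such values.

In the dense case, $\max w_i(\beta)=o_p(N_0^{1/2})$ and $\sum\{w_i(\beta)-1\}^2+N-n=N_0\{\varphi-1+o_p(1)\}$. By \eqref{dual1}, \eqref{owen}, and \eqref{ht},
\[
\mD(N,\beta)=\frac{\{\widehat N(\beta)-N\}^2}{2N_0(\varphi-1)}+o_p(1)=\frac{(u-g^\top v+S)^2}{2\tau^2}+o_p(1).
\]
Subtracting this from $v^\top Z-\frac12v^\top Jv$ and maximizing over $v$ gives (c).

In the sparse case, \eqref{ht} and \eqref{near} force $g^\top v=u+o_p(1)$. Since $\mD\ge0$, the supremum is at most $\max\{v^\top Z-\frac12v^\top Jv:g^\top v=u\}+o_p(1)$, which is the stated value. Conversely, move the maximizing $v$ along the direction $g$. By \eqref{ht} and the intermediate value theorem, a move of size $o_p(1)$ achieves $\widehat N(\beta)=N$, and hence $\mD=0$. For $r=3$ this can be done within $v_1>-\kappa$: we have $u>-\kappa$, while \eqref{mult} shows that $u(\widehat N(\beta))\to-\kappa$ as $v_1\downarrow-\kappa$.
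\end{proof}

It remains to exclude maximizers far from the truth.

\begin{lemma}\label{l5}
Suppose that $CN_0^2=O_p(1+\kappa)$. Then $u(N)$ and $v$ are uniformly $O_p(1)$ on
\[
\mathcal S=\{(N,\beta):\sup_\alpha\ell_p(N,\beta,\alpha)\ge\ell_p(N_0,\beta_0,\alpha_0)-1\}.
\]
\end{lemma}

\begin{proof}
Put $\varrho=(1-N/N_0)_+$, so that $f(N)-f(N_0)\le2N_0^2\varrho$. By Lemmas~\ref{l1} and~\ref{l4}(a), uniformly on $\mathcal S$,
\begin{equation}\label{basic}
\ell_c(\beta_0)-\ell_c(\beta)+\mD(N,\beta)\le B(N)-B(N_0)+O_p(1)(1+\kappa\varrho).
\end{equation}

\emph{Step 1: the term $B(N)-B(N_0)$ can be dropped from \eqref{basic}.} In the dense case, \eqref{B} bounds it by $2/\alpha_0$ if $N-n\ge\alpha_0N_0/2$. Otherwise, with probability tending to one, $\varrho\ge\alpha_0/3$ and the term is at most $1+\frac12\log n\le\kappa\varrho$.

In the sparse case, the right side of \eqref{basic} is $O_p(\kappa+\log n)=o_p(n)$. By Lemma~\ref{l2}, $\sum H_i^2(\beta)+\mD=o_p(n)$. We claim that, for each $\eta>0$, only $o_p(n)$ indices have $\pi(x_i;\beta)>\eta$, uniformly on $\mathcal S$.

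For $r=3$, Lemma~\ref{l3}(c) applies by \eqref{A}, and $\sum\pi(x_i;\beta)\le\theta\sum e^{h^\top x_i}=o_p(n)$. For $r=2$, fix a small $\eta'>0$. All but $o_p(n)$ indices have $H_i^2(\beta)\le\eta'$ and $\rho e^{h_0^\top x_i}\le\eta'$. At these indices, $p_\beta(\cdot\mid x_i)$ is within $c\sqrt{\eta'}$ of the law with masses $a_{0j}$ at the $e_j$. Since $\theta a_ke^{h^\top x}=p_\beta(e_j+e_k\mid x)/p_\beta(e_j\mid x)$ for $j\ne k$, we get $\pi(x_i;\beta)\le c\sqrt{\eta'}$. This proves the claim.

Taking $t=1$ in \eqref{dual2} gives $N\log2\ge\sum\log\{1+w_i(\beta)\}-\mD$. So $N/n\to\infty$ in probability, uniformly on $\mathcal S$, and \eqref{B} completes the step.

\emph{Step 2: the penalty.} The right side of \eqref{basic} is now $O_p(1+\kappa)=o_p(N_0\rho^2)$. By Lemma~\ref{l3}, there is a random $A=O_p(1)$ such that, with probability tending to one,
\begin{equation}\label{quad}
c\|v\|^2+\mD(N,\beta)\le A(1+\kappa\varrho)\quad\text{on }\mathcal S .
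\end{equation}
If $\kappa$ is bounded, Lemma~\ref{l4}(b) finishes the proof.

If $\kappa\to\infty$, then $\|v\|=O_p(\kappa^{1/2})$. Hence $\theta/\rho=1+o_p(1)$ and $\kappa\|\beta-\beta_0\|\le c\|v\|$. For $t>0$, the function $y\mapsto\log(1+tw_ie^y)$ is convex, with derivative in $(0,tw_i)$ at zero. With \eqref{env}, this yields
\[
\log\{1+tw_i(\beta)\}\ge tw_i-\tfrac12t^2w_i^2-ctw_i(1+\|x_i\|)\|\beta-\beta_0\|.
\]
Take $t=M\kappa/N_0$ in \eqref{dual2}, with $M$ fixed. We have $S=O_p(1)$, $\sum w_i^2=O_p(N_0/\rho)$, and $\sum w_i(1+\|x_i\|)=O_p(N_0)$. Together with $\mD\ge0$, these give
\[
\mD(N,\beta)\ge M\kappa\varrho-O_p(1)(1+\|v\|).
\]
On the event $A\le M-1$, \eqref{quad} now gives $c\|v\|^2+\kappa\varrho\le O_p(1)(1+\|v\|)$. This event has probability arbitrarily close to one for large $M$. So $v$, $\kappa\varrho$, and $\mD$ are $O_p(1)$, and Lemma~\ref{l4}(b) applies.
\end{proof}

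\section{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{t1} and Proposition~\ref{p2}]
The order of $\sigma_N$ follows from \eqref{var}. Since $\kappa\to\infty$, Lemma~\ref{l5} confines $\mathcal S$ to a compact set of $(N,\beta)$ with probability tending to one. Before profiling, the PEL is upper semicontinuous in $(N,\beta,p_1,\dots,p_n)$, so a global maximizer exists.

Set $\Delta=0$ for Theorem~\ref{t1}. For bounded $u$, we have $N-N_0=-N_0u\{1+o(1)\}/\kappa$. Since $f'(N)=-2(N-\widetilde N_c)_+$, it follows that $C\{f(N)-f(N_0)\}=\Delta u/\sigma+o_p(1)$. By Lemma~\ref{l4}(c), up to a term free of $N$,
\[
\sup_{\beta,\alpha}\ell_p(N,\beta,\alpha)=-\frac{(u-u_*-\sigma\Delta)^2}{2\sigma^2}+o_p(1)
\]
uniformly for bounded $u$. With Lemma~\ref{l5}, this gives
\[
\kappa\log(\widehat N_p/N_0)=-u_*-\sigma\Delta+o_p(1),\qquad R_p'(N_0)=(u_*/\sigma+\Delta)^2+o_p(1).
\]
Lemma~\ref{l4}(a) now yields Proposition~\ref{p2} and the limits of $\widehat N_p$ and $R_p'(N_0)$ in Theorem~\ref{t1}. The first expansion in Theorem~\ref{t1}(a) follows from $g^\top J^{-1}Z=\kappa\gamma^\top V^{-1}U+o_p(1)$.

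Under the conditions of Theorem~\ref{t1}, the same calculation gives
\[
\sup\ell_p=\ell_c(\beta_0)+B(N_0)+Cf(N_0)+\tfrac12Z^\top J^{-1}Z+o_p(1).
\]
By Lemmas~\ref{l1} and~\ref{l4}(a), $R_p(N_0,\beta_0,\alpha_0)\dto\chi^2_{s+2}$. Comparison with Lemma~\ref{l3}(b) shows that $v=J^{-1}Z+o_p(1)$ and $\mK+\mE=o_p(1)$ at the maximizer. By \eqref{lin},
\[
\|V^{1/2}(\widehat\beta_p-\beta_0)-V^{-1/2}U\|=\|J_N^{1/2}\{\Gamma(\widehat\beta_p-\beta_0)-J_N^{-1}Z\}\|=o_p(1).
\]
The vector $V^{-1/2}U$ is a nonrandom orthogonal transform of $J_N^{-1/2}Z$, so it tends to $\rN(0,I_s)$. Finally, the Kullback--Leibler divergence dominates the squared Hellinger distance, so $\mK(N,\alpha)\ge[n^{1/2}-\{N(1-\alpha)\}^{1/2}]^2$. This gives the expansion for $\widehat\alpha_p$.
\end{proof}

We use twice the fact that the total variation distance between ${\rm Bi}(N,p)$ and the Poisson law with mean $Np$ is at most $p$ (Barbour and Hall, 1984).

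\begin{proof}[Proof of Proposition~\ref{p1}]
Insert \eqref{J}, \eqref{g}, and $\tau=0$ into \eqref{var}. For $r=3$, $\sigma^{-2}$ is the minimum of the first form in \eqref{J} subject to $\dot\theta=1$. In $\rM_{hb}$ we have $\dot a=0$. In $\rM_{htb}$ the minimum is attained at $\dot a_k=-a_{0k}c_k\mu_2/\mu_1$. Thus $\sigma=\sigma_*$ in the sparse case, whatever the limit of $\kappa$.

Fix $v$ and let $\beta$ be the corresponding coefficient. Put $\Lambda(x)=\pi(x;\beta_0)/\pi(x;\beta)$. Let $P_v$ have coefficient $\beta$, covariate law $\Lambda\,dF/\e\Lambda$, and abundance $N_v=\lceil N_0\e\Lambda\rceil$. Since $\|\beta-\beta_0\|=O(1/\kappa)$, Condition~\ref{c2} and \eqref{env} give $\e\Lambda=1-\gamma^\top(\beta-\beta_0)+O(\kappa^{-2})$. By \eqref{lin}, $\kappa\log(N_v/N_0)\to-g^\top v$.

The covariate of a captured individual has the same law under $P_v$ and $P_0$. The two binomial laws of $n$ have success probabilities $O(\rho)$ and means that differ by $O(\rho)$, so their total variation distance tends to zero. Hence, under $P_0$,
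\[
\log(dP_v/dP_0)=\ell_c(\beta)-\ell_c(\beta_0)+o_p(1)=v^\top Z-\tfrac12v^\top Jv+o_p(1).
\]
The family is thus locally asymptotically normal with information $J$, and the target has derivative $-g$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk below by that of an $\rN(0,g^\top J^{-1}g)$ error. Since $\kappa\log(\widehat N_p/N_0)=-g^\top J^{-1}Z+o_p(1)$, Le Cam's third lemma gives $\kappa\log(\widehat N_p/N_v)\dto\rN(0,\sigma_*^2)$ under each $P_v$. This proves equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
In all three parts, $\rho\to0$.

(a) Under $P_1$ take $\theta=\rho/2$. If $r=3$, take $b=b_0+\log2$, so that $\omega$ is unchanged. Let $1-\alpha_1$ be the resulting capture probability, and set $N_1=\lceil N_0(1-\alpha_0)/(1-\alpha_1)\rceil\sim2N_0$. As above, the total variation distance between the two laws of $n$ tends to zero.

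For a captured individual, the density of $(X,T)$ with respect to $F$ and counting measure is proportional to $a_{0k}Y\prod_{j\le k}(1+\theta a_{0j}Y)^{-1}$. The product lies in $[1-\theta Y,1]$ and $\mu_3<\infty$. So both laws of $(X,T)$ are within squared Hellinger distance $O(\rho^2)$ of the law at $\theta=0$.

For $r=3$, the rest of the history has the same conditional law under $P_0$ and $P_1$. For $r=2$, it is identically zero except with probability $O(\rho)$ under either law. The Hellinger affinity for one record is therefore at least $1-c\rho^{r-1}$. By Jensen's inequality and $\e n\le N_0\rho\mu_1$, the affinity of $P_0$ and $P_1$ is at least
\[
(1-c\rho^{r-1})^{N_0\rho\mu_1}-o(1),
\]
which is bounded away from zero. Hence so is the sum of the two error probabilities of any test. Since $\log2>2/3$, the events $|\log(\check N/N_j)|\le1/3$, $j=0,1$, are eventually disjoint. This proves (a).

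(b) An individual is caught more than once with probability $\rho^2q\mu_2\{1+o(1)\}$. So the event that nobody is recaptured has probability tending to $\exp(-\lambda q\mu_2)$. We work on this event, where $f\equiv0$.

Let $n_k$ be the number caught on occasion $k$. Put $\tilde p_i=p_i/\{\alpha Q(z_i)\}$, so that $\sum\tilde p_i=1$, and let $\bar z=\sum\tilde p_iz_i$. By convexity, $1/\alpha=\sum\tilde p_iQ(z_i)\ge Q(\bar z)$. By the inequality of arithmetic and geometric means, the EL satisfies
\[
\binom Nn\alpha^N\prod_ka_k^{n_k}\prod_i(n\tilde p_iz_i)\le\binom Nn\prod_k\frac{(a_k\bar z)^{n_k}}{(1+a_k\bar z)^N},
\]
with equality when $h=0$ and $p_i=1/n$.

Let $\bar n_k=n_k$ for $\rM_{ht}$ and $\bar n_k=n/K$ for $\rM_h$. The supremum of the last product is $\prod_k(\bar n_k/N)^{\bar n_k}(1-\bar n_k/N)^{N-\bar n_k}$. Expanding the logarithms shows that, up to a term free of $N$,
\[
\sup_{\beta,\alpha}\ell_p(N,\beta,\alpha)=B(N)-B(\infty)-\sum_{j\ge2}\frac{n^j-\sum_k\bar n_k^j}{j(j-1)N^{j-1}} .
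\]
The term $j=2$ is $\widehat qn^2/N$, where $\widehat q=\{1-\sum(\bar n_k/n)^2\}/2\to q$ in probability. The other terms are nonnegative and add up to at most $n^3/N^2$. By \eqref{B}, with probability tending to one, $B(N)-B(\infty)<\widehat qn^2/N$ for all $N\ge n$. The right side of the display is then negative, and it tends to zero as $N\to\infty$. So no maximizer exists, and
\[
R_p'(N_0)=2\widehat qn^2/N_0+O_p(\rho+N_0\rho^3)=2\lambda q\mu_1^2+o_p(1).
\]

(c) Assumption \eqref{A} holds and $\sigma=\sigma_*$. By Lemma~\ref{l5}, only bounded values of $u$ matter. The penalty is nonpositive. For each fixed $M\ge1$, it is uniformly $o_p(1)$ on $N\le MN_0$, that is, on $u\ge-\kappa+\kappa/M$. Apply Lemma~\ref{l4}(c) and let $M\to\infty$ to obtain
\[
R_p'(N_0)=\sigma_*^{-2}\Big\{u_*^2-\inf_{u>-\kappa}(u-u_*)^2\Big\}+o_p(1).
\]
Since $u_*/\sigma_*\dto G$ and $\kappa\to\lambda^{1/2}$, the first limit follows. The same argument shows that $R_p'(\check N)=o_p(1)$ implies $u(\check N)=\max(u_*,-\kappa)+o_p(1)$. The second limit follows from $N_0/\check N=1+u(\check N)/\kappa$.
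\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alho, J. M. (1990). Logistic regression in capture--recapture models. \emph{Biometrics} 46, 623--635.

arXiv:2612.21556 (2026). When do time-to-detection surveys give finite abundance estimates? Exact likelihood boundaries for single and repeated visits, and the role of detection heterogeneity. Preprint.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.

Berchenko, Y. (2026). Nuisance structure and the detection boundary for population size: how profiling can change a rate, not only a constant. arXiv:2611.04453.

Chao, A. (1987). Estimating the population size for capture--recapture data with unequal catchability. \emph{Biometrics} 43, 783--791.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

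Darroch, J. N. (1958). The multiple-recapture census. I. Estimation of a closed population. \emph{Biometrika} 45, 343--359.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.

Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 377--384.

Liu, Y. and Fan, Y. (2021). Biased-sample empirical likelihood weighting: an alternative to inverse probability weighting. arXiv:2111.12955.

Liu, Y., Li, P. and Liu, Y. (2022). Penalized empirical likelihood estimation and EM algorithms for closed-population capture--recapture models. arXiv:2208.05635.

Liu, Y., Li, P., Liu, Y. and Zhang, R. (2022). Semiparametric empirical likelihood inference for abundance from one-inflated capture--recapture data. \emph{Biometrical Journal} 64. Also arXiv:2507.10388.

Liu, Y., Li, P. and Qin, J. (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture--recapture data. \emph{Biometrika} 104, 527--543.

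Liu, Y., Liu, Y., Li, P. and Qin, J. (2018). Full likelihood inference for abundance from continuous time capture--recapture data. \emph{J. R. Statist. Soc. B} 80, 995--1014.

Liu, Y., Liu, Y., Li, P. and Zhu, L. (2021). Maximum likelihood abundance estimation from capture--recapture data when covariates are missing at random. \emph{Biometrics} 77. Also arXiv:2507.14486.

Otis, D. L., Burnham, K. P., White, G. C. and Anderson, D. R. (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs} 62.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.

Sanathanan, L. (1972). Estimating the size of a multinomial population. \emph{Ann. Math. Statist.} 43, 142--152.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

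Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.

Zippin, C. (1956). An evaluation of the removal method of estimating animal populations. \emph{Biometrics} 12, 163--189.

\endgroup
\end{document}
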